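\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}

\newtheorem{kq}{Key Question}
\newtheorem{defin}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{observation}{Observation}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Vlo}{\underline{V}}
\newcommand{\Vhi}{\overline{V}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Information Elicitation from a Large Decentralized Crowd: A First-Best Equilibrium and the Limits of the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Information Elicitation Without Verification (IEWV), a crowd funds its own incentive pool and then answers a binary question by majority vote. For two members with sufficiently different valuations, Chen, Huang, and Huang showed that the Shapley Value (SV) allocation weakly outperforms Output Agreement (OA), which weakly outperforms Equal Allocation (EA). We improve this comparison in three ways. First, we construct a budget-balanced mechanism that is tuned to the model parameters and observes only the reports. For every fixed contribution volume and every sufficiently large crowd with abilities, costs, and valuations in fixed bounds, it has an equilibrium with exactly first-best welfare and with accuracy tending to one. Second, for a common ability and cost, we find the large-crowd limits of EA, OA (off one critical point), and SV, at the best volume and the best pure equilibrium in which effort follows the order of valuations. SV stays bounded away from perfect accuracy, whereas OA approaches it above an explicit threshold, so the two-member ranking reverses there. Third, for two members, we find the necessary and sufficient valuation ratio for the original ranking of best equilibria to hold at all costs and volumes. No heterogeneity is needed when individual accuracy is at most $(2+\sqrt2)/4$.
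\end{abstract}

\section{Introduction}

\subsection{Motivations}
A majority vote can be far more reliable than a single voter, provided that enough voters study the question. Studying is costly, and often nobody can check the answer afterwards. Rewarding effort in this situation is the problem of Information Elicitation Without Verification (IEWV).

The usual remedy is to pay for consistency with peers \cite{vonahn,miller,waggoner}. Recent studies design such payments for majority decisions (e.g., \cite{caragiannis,golab,beccuti}), with the rewards set by an outside party. For example, \cite{beccuti} compares proportional and majority-based sharing of a given budget. A team without an outside funder faces a second difficulty. Its members can free-ride on each other's effort, as in the theory of committees \cite{mukhopadhaya,persico}, and also on each other's money.

Chen, Huang, and Huang \cite{source} modeled this as a two-stage game. Members first decide whether to pay into a pool, and then decide whether to exert effort. The pool is divided by Equal Allocation (EA), Output Agreement (OA), or the Shapley Value (SV). Their main result \cite[Theorem 4]{source} ranks equilibrium accuracy $p$ and social welfare $w$ as
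\begin{equation}\label{eq:chain}
p^{\rm SV}\ge p^{\rm OA}\ge p^{\rm EA},\qquad w^{\rm SV}\ge w^{\rm OA}\ge w^{\rm EA}.
\end{equation}
It assumes two members whose valuations satisfy
\begin{equation}\label{eq:old}
\frac{V_1}{V_2}>\max\Big\{\frac{14a-5}{6a-1},\ \frac{2a+1}{3-2a}\Big\},
\end{equation}
where $a$ is the accuracy of a member who exerts effort. A journal sequel \cite{journal} considers larger teams, under EA and a version of OA.

The ranking \eqref{eq:chain} does not say whether some other mechanism does better, and its winner needs to observe effort. Moreover, \cite{source} leaves larger teams and heterogeneous abilities and costs to future work. We therefore ask two questions.

\begin{kq}
In a large crowd, what is the best performance over all allocation mechanisms, and can it be reached without observing effort?
\end{kq}
\begin{kq}
When does the ranking \eqref{eq:chain} hold?
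\end{kq}

\subsection{Key Contributions}
We keep the game of \cite{source}. Contributions are voluntary and binary, shares are nonnegative, and shares cannot depend on who contributed.
\begin{itemize}
\item \textit{A First-Best Mechanism}: We introduce Panel Agreement (PA), which is budget balanced and uses only the reports and the model parameters. In every sufficiently large crowd with bounded, heterogeneous parameters, and for a range of volumes that eventually includes any fixed one, PA has an equilibrium whose welfare no mechanism can exceed. Its accuracy tends to one (Theorem~\ref{thm:fb}).
\item \textit{Large-Crowd Ranking}: For a common ability and cost, we compute the limiting best performance of EA, OA, and SV over volumes and ordered pure equilibria, except at one critical point for OA (Theorem~\ref{thm:limit}). Above that point OA strictly beats SV. SV can strictly beat OA in the limit only if $a>1/2+\pi/8\approx0.893$.
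\item \textit{A Limit of Anonymity}: In the same setting with $a<1$, below the critical point of OA, no anonymous budget-balanced mechanism that uses only reports induces any effort in a pure equilibrium of a large crowd (Theorem~\ref{thm:oa}).
\item \textit{Sharp Two-Member Condition}: We replace \eqref{eq:old} by a strictly weaker condition. It is necessary and sufficient for the best equilibria to satisfy \eqref{eq:chain} at all costs and volumes, when contributions may be randomized (Theorem~\ref{thm:two}).
\end{itemize}

PA builds on known ideas. Paying for a match with a peer is output agreement \cite{vonahn,waggoner}. Balancing the budget through third parties appears in \cite{holmstrom,miller}. Making each donor pivotal is the principle of threshold public goods \cite{palfrey,bagnoli}. Here the mechanism cannot impose a funding threshold or condition a refund on a contribution, so the threshold has to arise from the effort game itself. Exact power indices for voting ensembles are studied in \cite{sarpe}; we derive the formula we need directly.

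Section~\ref{sec:model} gives the model and Section~\ref{sec:eq} analyzes each mechanism. Section~\ref{sec:comp} proves the comparisons, Section~\ref{sec:num} evaluates them on examples, and Section~\ref{sec:concl} concludes.

\section{Model}\label{sec:model}

\subsection{Members' Decisions and Payoffs}

\subsubsection{Task and Members}
The members $\cM=\{1,\dots,n\}$ have valuations $V_1\ge\dots\ge V_n>0$. The truth $x$ is uniform on $\{1,-1\}$. Member $i$ reports $x_i\in\{1,-1\}$. The team solution is the majority report, with ties broken by a fair coin.

\subsubsection{Strategies}
Member $i$ chooses a contribution $d_i\in\{0,D\}$, where $D>0$ is the incentive volume. The pool is $B=\sum_i d_i$. She then chooses an effort $e_i\in\{0,1\}$. A \emph{worker} ($e_i=1$) pays $c>0$ and reports a signal that is correct with probability $a\in(1/2,1]$. A \emph{shirker} ($e_i=0$) reports a fair coin. Write
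\[
b=2a-1,\qquad y_i=x\,x_i .
\]
The signs $y_i$ are independent of each other and of $x$, and $\E y_i=be_i$. For PA we also allow individual values $b_i$ and $c_i$.

\subsubsection{Payoffs}
An \emph{allocation mechanism} specifies expected shares $p_i(\bm e)\ge0$ with $\sum_ip_i(\bm e)\le1$. It may depend on the parameters, including $D$, which are common knowledge. Let $P(S)$ be the team solution accuracy when the set of workers is $S$. Then
\begin{equation}
U_i=V_iP(S)+p_i(\bm e)B-d_i-c\,e_i,
\end{equation}
and social welfare is $w=\sum_iU_i$. With a common ability, we write $P(k)$ for the accuracy with $k$ workers, and $\Delta(k)=P(k)-P(k-1)$.

For a coalition $\cC$, let $Y_\cC=\sum_{i\in\cC}y_i$. For $\cC\neq\emptyset$, let $v(\cC)$ be the accuracy of a majority vote within $\cC$. Define the pivot probability
\[
\xi(\cC)=\Pr(Y_\cC=0)+\tfrac12\Pr(|Y_\cC|=1).
\]
We write $\Phi$ for the standard normal distribution function. We use Hoeffding's inequality \cite{hoeffding}: a sum of $r$ independent signs deviates from its mean by at least $t$ in a given direction with probability at most $e^{-t^2/(2r)}$.

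\begin{lem}[Team Solution Accuracy]\label{lem:acc}
\textup{(i)} Let the signs have arbitrary means in $[0,1]$. Then $\Pr(Y_\cC=t)\ge\Pr(Y_\cC=-t)$ for $t\ge0$, and $\xi(\cC)$ is nonincreasing in each mean. For $i\notin\cC$, $v(\cC\cup\{i\})$ is affine in $\E y_i$ with slope $\xi(\cC)/2$. If $|\cC|=n-1$, then $\xi(\cC)\le1/\sqrt n$. Thus one member's effort raises $P$ by between $0$ and $1/(2\sqrt n)$.

\textup{(ii)} With a common ability, $\Delta$ is nonincreasing and $1-P(k)\le e^{-b^2k^2/(2n)}$. If $b$ is fixed and $bk/\sqrt n\to z<\infty$, then $P(k)\to\Phi(z)$. If also $z>0$, then $\sqrt n\,\Delta(k)\to b\,\Phi'(z)$.
\end{lem}

\begin{proof}
(i) Let $\mu_j=\E y_j$. The likelihood ratio against fair signs is $\prod_j(1+\mu_jy_j)$, which is nondecreasing in each $y_j$. Flipping a uniformly chosen $-1$ carries the uniform law on $\{Y_\cC=t\}$ to the uniform law on $\{Y_\cC=t+2\}$. Hence the ratio of $\Pr(Y_\cC=t)$ to its value under fair signs is nondecreasing in $t$. This gives the first claim.

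With $R=Y_{\cC\setminus\{j\}}$, the derivative of $\xi(\cC)$ in $\mu_j$ is
\[
\sum_{t=1}^{2}\frac{\Pr(R=-t)-\Pr(R=t)}{2t}\le0 .
\]
Changing $y_i$ from $-1$ to $1$ raises the chance of a correct vote by $1$ if $Y_\cC=0$, by $1/2$ if $|Y_\cC|=1$, and by $0$ otherwise. This gives the slope. For $n-1$ fair signs and $r=\lfloor n/2\rfloor$, we have $\xi=\binom{2r}{r}4^{-r}\le(2r+1)^{-1/2}\le n^{-1/2}$.

(ii) The first three claims follow from (i), Hoeffding's inequality, and the central limit theorem. For the last, concavity gives
\[
\frac{P(k+r)-P(k)}{r}\le\Delta(k)\le\frac{P(k)-P(k-r)}{r}.
\]
Take $r=\lfloor\epsilon\sqrt n\rfloor$, let $n\to\infty$, and then let $\epsilon\to0$.
\end{proof}

\subsection{Two-Stage Game Formulation}
Contributions are chosen simultaneously in Stage I. They are observed, and efforts are chosen simultaneously in Stage II. As in \cite[Theorem 1]{source}, a member who is indifferent about effort works.

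\begin{defin}[Equilibrium]
A \emph{continuation} assigns a pure Nash equilibrium of Stage II to each contribution profile. An \emph{equilibrium} is a continuation together with a pure Nash equilibrium of the Stage I game that it induces. It is \emph{ordered} if every worker set in the continuation has the form $\{1,\dots,k\}$ with $k\ge0$.
\end{defin}

Ordering is the $n$-member form of the property in \cite[Corollary 1]{source}. Only in Theorem~\ref{thm:two} do we allow randomized contributions.

\begin{defin}[Large Crowd]\label{def:large}
A \emph{large crowd} is a sequence of instances with $n\to\infty$, fixed $a$ and $c$, valuations in a fixed interval $[\Vlo,\Vhi]\subset(0,\infty)$, and
\[
\nu_n\triangleq\frac1n\max_{1\le m\le n}mV_m\ \longrightarrow\ \nu .
\]
\end{defin}

The quantity $\nu_n$ is the largest revenue per member that a uniform fee can raise, if each member pays only when the fee is at most her valuation. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the fixed parameters and bounds, and never on $D$.

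\subsection{Incentive Allocation Mechanisms}\label{sec:mech}

\subsubsection{Equal Allocation (EA)}
Every share is $1/n$.

\subsubsection{Output Agreement (OA)}
The members of the strict majority split the pool equally. Nobody is paid after a tie. For $n=2$ this is the rule of \cite{source}.

\subsubsection{Shapley Value (SV)}
Let $\phi_i$ be the Shapley value \cite{shapley} of the game $v$, that is, the expected marginal contribution of $i$ in a uniformly random order. We use the standard convention $v(\emptyset)=0$, which \cite{source} leaves implicit. The share of $i$ is $\phi_i/\sum_j\phi_j=\phi_i/P(S)$.

These three mechanisms treat members symmetrically. For any such mechanism, let $s(j)$ be a shirker's share when $j$ others work. Let $g(k)$ be the increase in share that a member obtains by working when $k-1$ others work.

One function describes both OA and SV. Let $T_j$ be the sum of the signs of $n-1$ members, of whom $j$ work, and put
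\[
H(j)=\E\,\eta(T_j),\qquad \eta(t)=\frac{n\sgn t}{n+1+|t|}.
\]

\begin{lem}[Allocated Shares]\label{lem:shares}
\textup{(i)} We have $H(0)=0$. Uniformly for $1\le j\le n-1$, we have $0<H(j)<1$ and
\begin{gather}
H(j)=\frac{2P(j)-1}{1+bj/n}+O(n^{-1/2}),\label{eq:H}\\
|H(j)-H(j-1)|\le4\Delta(j)+1/n.\label{eq:dH}
\end{gather}
\textup{(ii)} Under OA, the shares sum to $1-O(n^{-1/2})$, and
\[
g(k)=\frac{bH(k-1)}{n},\quad ns(j)=\frac1{1+bj/n}+O(n^{-1/2}).
\]
\textup{(iii)} Under SV,
\begin{equation}\label{eq:sv}
s(j)=\frac{1-H(j)}{2nP(j)} .
\end{equation}
With $1\le k\le n-1$ workers, a worker's share is $s(k)+\delta(k)/P(k)$, where $\delta$ is positive and nonincreasing. In particular, all shares are positive.
\end{lem}

\begin{proof}
(i) We have $H(j)=\sum_{t>0}\eta(t)[\Pr(T_j=t)-\Pr(T_j=-t)]$. The terms are nonnegative by Lemma~\ref{lem:acc}, and they all vanish exactly when $\E T_j=bj=0$. Also $|\eta|<1$.

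Replacing $n/(n+1+|T_j|)$ by $n/(n+bj)$ changes $H(j)$ by at most $(1+\E|T_j-bj|)/n=O(n^{-1/2})$. Adding a fair sign to $T_j$ changes its sign only if $|T_j|\le1$, which has probability at most $2/\sqrt n$. So $\E\sgn T_j=2P(j)-1+O(n^{-1/2})$, and \eqref{eq:H} follows.

Let $R$ be the sum of $n-2$ signs with $j-1$ workers. Then
\[
H(j)-H(j-1)=\tfrac b2\,\E[\eta(R+1)-\eta(R-1)].
\]
The bracket has absolute value at most $2$, and at most $2/n$ when $|R|\ge2$. The pivot probability of $T_{j-1}$ equals $2\Delta(j)/b$ and is at least $\frac12\Pr(|R|\le1)$. This gives \eqref{eq:dH}.

(ii) If the other signs sum to $T$, member $i$ receives $2/(n+1+|T|)$ when $y_iT\ge0$, and nothing otherwise. Her expected share is therefore
\[
\E\,\frac{1+\mathbf 1\{T=0\}+be_i\sgn T}{n+1+|T|}.
\]
This gives $g$, and the estimates in (i) give $s$. A tie requires $|T|=1$, which has probability at most $2/\sqrt n$.

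(iii) A shirker who comes first contributes $1/2$. Otherwise, if the signs before her sum to $t$, her expected contribution is $-1/4$ for $t=1$, $1/4$ for $t=-1$, and $0$ for all other $t$. List the other members in random order, and consider the walk formed by the partial sums of their signs. Let $N$ be its number of visits to $1$ minus its number of visits to $-1$. The shirker's Shapley value is then $1/(2n)-\E N/(4n)$.

Given its length $L$ and endpoint $t$, the walk is a uniformly random path. We claim that the conditional mean of $N$ is
\[
f(L,t)=\frac{2(L+1)\sgn t}{L+2+|t|}.
\]
By reflection, $f$ is odd in $t$. So we take $t\ge1$ and use induction on $L$. The last step is upward with probability $(L+t)/(2L)$, and hence
\begin{align*}
f(L,t)={}&\mathbf 1\{t=1\}+\frac{L+t}{2L}f(L-1,t-1)\\
&+\frac{L-t}{2L}f(L-1,t+1).
\end{align*}
The first two terms sum to $1$, both for $t=1$ and for $t\ge2$. The third equals $(L-t)/(L+t+2)$. This proves the claim. With $L=n-1$ we get $\E N=2H(j)$, which gives \eqref{eq:sv}.

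For a worker $i$ and a shirker $j$, the Shapley formula and Lemma~\ref{lem:acc} give
\[
\delta(k)\triangleq\phi_i-\phi_j=\frac b2\sum_{\cC\subseteq\cM\setminus\{i,j\}}\frac{|\cC|!\,(n-2-|\cC|)!}{(n-1)!}\,\xi(\cC).
\]
This is positive because $\xi(\emptyset)=1$. Turning another shirker into a worker does not increase any $\xi(\cC)$.
\end{proof}

\subsubsection{Panel Agreement (PA)}
Here we allow heterogeneous members with
\begin{equation}\label{eq:bounds}
b_i\in[\underline b,1],\quad c_i\in[\underline c,\overline c],\quad V_i\in[\Vlo,\Vhi],
\end{equation}
where all lower bounds are positive. Choose a \emph{panel} $S$ with $|S|\ge2$. Arrange it in a cycle, and let $i^+$ be the successor of $i$. For $i\in S$, put $\Delta_i=P(S)-P(S\setminus\{i\})$ and
\begin{gather*}
\beta_i=\frac{2(c_i-V_i\Delta_i)}{b_ib_{i^+}},\qquad
q=1+\Big\lceil\frac{\sum_{i\in S}\beta_i}{\min\{D,\Vlo/8\}}\Big\rceil,\\
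\lambda_i=\frac{\beta_i}{(q-\frac12)D},\qquad \lambda=\sum_{i\in S}\lambda_i .
\end{gather*}
Name any $q$ members outside $S$ as \emph{sponsors}. All roles are fixed before Stage I, and nobody is obliged to contribute. The pool is divided as follows.
\begin{itemize}
\item Panel member $i$ receives the share $\lambda_i$ if $x_i=x_{i^+}$.
\item If $|\sum_{i\in S}x_i|\ge\underline b|S|/2$, the sponsors split the share $1-\lambda$ equally.
\item The remaining members split whatever is left equally.
\end{itemize}
Suppose that $\sqrt n\ge\Vhi/\underline c$ and $|S|+q<n$. Then $\beta_i>0$ by Lemma~\ref{lem:acc}, and the choice of $q$ gives
\begin{equation}\label{eq:lambda}
\lambda<1,\qquad \lambda D<\Vlo/8 .
\end{equation}
So PA is well defined.

\subsubsection{Mechanism Properties}
A mechanism is \emph{report-based} if its realized shares are a function of the reports. Such a mechanism is \emph{anonymous} if permuting the reports permutes the shares. A mechanism is \emph{budget balanced} if it always pays out the whole pool. EA has all three properties. OA is report-based and anonymous. SV is budget balanced but observes effort. PA is report-based and budget balanced.

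\section{Equilibrium Analysis}\label{sec:eq}
In Sections~\ref{sec:ea}--\ref{sec:sv} we consider a large crowd with $\sqrt n\ge\Vhi/c$. By Lemma~\ref{lem:acc}, the accuracy added by one worker is then worth at most $c/2$ to any member.

For a symmetric mechanism, define the thresholds
\begin{equation}\label{eq:Bk}
B_k=\frac{c-V_k\Delta(k)}{g(k)},\qquad 1\le k\le n,
\end{equation}
with $B_k=\infty$ if $g(k)\le0$. Put $B_0=0$ and $B_{n+1}=\infty$. The numerator in \eqref{eq:Bk} lies in $[c/2,c]$ and is nondecreasing in $k$.

\begin{lem}[Effort Exertion]\label{lem:stage2}
Stage II has an equilibrium with $k$ workers if and only if $B_k\le B<B_{k+1}$. In that case $\{1,\dots,k\}$ is an equilibrium worker set.
\end{lem}

\begin{proof}
When $k-1$ others work, member $i$ gains $V_i\Delta(k)+Bg(k)-c$ by working. This gives sufficiency. Conversely, with $k$ workers, some worker has index at least $k$ (if $k\ge1$), and some shirker has index at most $k+1$ (if $k<n$). Their conditions give the two inequalities.
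\end{proof}

In particular, choosing the largest $k$ with $B_k\le B$ defines an ordered continuation, which we call \emph{maximal}. Our large-crowd constructions for OA and SV use it, so they never punish a deviation by selecting an equilibrium with less effort than is possible.

\subsection{Equilibrium under Equal Allocation}\label{sec:ea}

\begin{thm}[Equilibrium under EA]\label{thm:ea}
Let $\sqrt n\ge\Vhi/c$. Under EA, nobody works in any equilibrium. Under any mechanism and any continuation, it is an equilibrium for nobody to contribute, and then nobody works.
\end{thm}

\begin{proof}
A worker's effort must raise her payment by at least $c/2$. This is impossible under EA or with an empty pool. Now suppose that $i$ alone contributes and the set $W$ works. The added accuracy is worth at most $|W|c/2$ to $i$. Each other worker receives at least $c/2$ of her money, and she pays $c$ if she works herself. So she does not gain.
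\end{proof}

Thus no mechanism in this model can guarantee effort in every equilibrium of a large crowd. For this reason we compare mechanisms by their best equilibria.

\subsection{Equilibrium under Output Agreement}

\begin{thm}[Equilibrium under OA]\label{thm:oa}
Consider a large crowd.

\textup{(a)} If $\nu>2c/b$, there are volumes $D$ and ordered equilibria under OA whose accuracy and normalized welfare $w/\sum_iV_i$ tend to $1$.

\textup{(b)} If $\nu<2c/b$, then for all large $n$ and all $D$, nobody works in any equilibrium under OA. If $a<1$, the same holds under every anonymous, report-based, budget-balanced mechanism.
\end{thm}

We first show that all members have nearly the same \emph{net receipt} $t_i=Bp_i-ce_i$.

\begin{lem}[Net Receipts]\label{lem:net}
Take any mechanism named in part \textup{(b)}, and a Stage II equilibrium with pool $B=n\theta$ and $k$ workers. Put $\epsilon=(1+\theta)/\sqrt n$. Then $t_i=\theta-ck/n+O(\epsilon)$ for every $i$. If $k\ge1$, then $\theta\ge c/b+ck/n-O(\epsilon)$.
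\end{lem}

\begin{proof}
After averaging over $x$, the share of $i$ is a function $r(y_i,T)\in[0,1]$ of her sign and the sum $T$ of the other signs. Thus
\begin{align*}
s(j)&=\tfrac12\E[r(1,T_j)+r(-1,T_j)],\\
g(j+1)&=\tfrac b2\E[r(1,T_j)-r(-1,T_j)]\le b\,s(j).
\end{align*}

We claim that consecutive values of $s$, and of $g$, differ by $O(n^{-3/2})$. For OA this follows from Lemma~\ref{lem:shares}. Otherwise $b<1$. Members with equal reports receive equal shares, so $r\le2/(n+1-|T|)$. Hence $r=O(1/n)$ on the event $|T|\le(1+b)n/2$, which fails with exponentially small probability.

We use the standard facts that a sum of independent Bernoulli variables is unimodal, and that its largest atom is at most a constant divided by its standard deviation. Take $R$ as in the proof of \eqref{eq:dH}; its variance is at least $(1-b^2)(n-2)$. The total variation distance between $T_j$ and $T_{j-1}$ is then $\frac b2\max_t\Pr(R=t)=O(n^{-1/2})$. The claim follows.

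A worker's net receipt is $Bs(k-1)+Bg(k)-c$, and a shirker's is $Bs(k)$. If $0<k<n$, equilibrium requires $Bg(k)\ge c-O(n^{-1/2})$ and $Bg(k+1)<c$. So the two receipts differ by $O(\epsilon)$. If $k\in\{0,n\}$, all receipts are equal. Their average is $\theta-ck/n+O(\epsilon)$, which proves the first statement.

If $k\ge1$, a worker's net receipt is at least
\[
(1+1/b)Bg(k)-c\ge c/b-O(n^{-1/2}).
\]
This proves the second statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oa}]
(a) By Lemma~\ref{lem:shares}, uniformly for $1\le k\le n$,
\[
\frac n{B_k}=\frac bc\cdot\frac{2P(k)-1}{1+bk/n}+O(n^{-1/2}).
\]
This is at most $b/c+o(1)$, and it tends to $b/c$ for $k=\lceil n^{2/3}\rceil$. Hence $B^\circ\triangleq\min_{k\ge1}B_k\sim nc/b$. Moreover, if $k\ge1$ and $B_k\le B^\circ+O(1)$, then $P(k)\to1$ and $k/n\to0$.

Let $m$ attain the maximum in $\nu_n$, and set
\[
D=B^\circ/m=V_m\big(c/(b\nu)+o(1)\big).
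\]
Then $c/b-o(1)\le D\le V_m/2-\Omega(1)$. Let members $1,\dots,m$ contribute, and use the maximal continuation. By Lemma~\ref{lem:net}, member $i$ obtains $V_i+c/b-d_i+o(1)$.

If a contributor withdraws, the pool falls below $B^\circ$ and nobody works. She obtains $V_i/2+c/b+o(1)$, which is less. If another member contributes, she obtains $V_i+c/b-D+o(1)$, which is also less. So this is an equilibrium, and its payoffs sum to $\sum_iV_i+o(n)$.

(b) Take an equilibrium with $k\ge1$ workers and $m$ contributors, so that $\theta=mD/n\le D$. Some contributor $i$ has $V_i\le V_m$. Suppose that $k'$ members work after she withdraws. Since withdrawing is unprofitable, Lemma~\ref{lem:net} gives
\[
D\le V_i\big(P(k)-P(k')\big)+\frac{c(k'-k)}n+O\Big(\frac{1+D}{\sqrt n}\Big).
\]
In particular $D=O(1)$. If $k'>k$, then $D\le ck'/n+o(1)$. But Lemma~\ref{lem:net} at the pool $B-D$ gives $D\ge c/b+ck'/n-o(1)$, a contradiction. So $k'\le k$ and $D\le V_m/2+o(1)$. Therefore
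\[
c/b-o(1)\le\theta=mD/n\le\nu_n/2+o(1),
\]
which fails for large $n$.
\end{proof}

Under OA even a shirker collects about $c/b$, so the pool must be of order $n$. In return, the withdrawal of one contribution can stop all effort.

\subsection{Equilibrium under Shapley Value}\label{sec:sv}
For $z>0$, define
\[
F(z)=\frac{z\,\Phi(z)}{(2\Phi(z)-1)\,\Phi'(z)} .
\]
The factors $z/(2\Phi(z)-1)$, $\Phi(z)$, and $1/\Phi'(z)$ are increasing. So $F$ increases strictly from $F(0^+)=\pi/2$ to $\infty$. Put
\[
\Lambda(t)=\begin{cases}1/2,& t\le\pi/2,\\ \Phi(F^{-1}(t)),& t>\pi/2.\end{cases}
\]

\begin{thm}[Equilibrium under SV]\label{thm:sv}
In a large crowd under SV, the supremum of accuracy over all volumes and ordered equilibria tends to $\Lambda(b^2\nu/c)$. Over all volumes and all equilibria, its upper limit is at most $\Lambda(2b^2\nu/c)<1$. Both statements also hold for $w/\sum_iV_i$.
\end{thm}

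The main step is to show that the thresholds are spread apart, so that a small withdrawal removes at most one worker.

\begin{lem}[Thresholds under SV]\label{lem:thr}
There are constants $C,\kappa>0$ such that the following hold for large $n$.

\textup{(i)} Every share is at most $C/\sqrt n$. Also $s(k)\le1/n$, $|s(k)-s(k-1)|\le Cn^{-3/2}$, and $B_k\ge ck/2$.

\textup{(ii)} For $0\le k\le n^{2/3}$, we have $B_k\le C(\sqrt n+k)$ and $B_{k+1}-B_k\ge\kappa$.

\textup{(iii)} If $bk/\sqrt n\to z\in(0,\infty)$, then $B_k/(n\Delta(k))\to cF(z)/b^2$.
\end{lem}

\begin{proof}
Put $A(k)=1-ns(k)$. By \eqref{eq:sv}, $A(0)=0$ and $A(k)\ge H(k)\ge0$. Since the shares sum to one, for $1\le k\le n-1$ we have
\begin{equation}\label{eq:g}
\frac{A(k)}k=\frac{\delta(k)}{P(k)},\quad
g(k)=\frac{A(k)}k-\frac{A(k)-A(k-1)}n .
\end{equation}
By \eqref{eq:dH} and \eqref{eq:sv},
\begin{equation}\label{eq:dA}
|A(k)-A(k-1)|\le6\Delta(k)+1/n\le4/\sqrt n .
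\end{equation}

(i) The bounds on $s$ follow at once. Summing \eqref{eq:dA} gives $A(k)/k\le4/\sqrt n$, which bounds a worker's share. (If everyone works, each share is $1/n$.) A worker's share is also at most $1/k$. So $g(k)\le1/k$ and $B_k\ge ck/2$.

(ii) By concavity, $k\Delta(k)\le2(1-P(\lfloor k/2\rfloor))$. By Lemma~\ref{lem:acc}(ii), \eqref{eq:H}, and \eqref{eq:dA}, we can therefore fix a constant $K$ with the following property. For large $n$ and $k_0\triangleq\lceil K\sqrt n\rceil\le k\le n^{2/3}+1$,
\[
A(k)\ge\tfrac12,\qquad k\,|A(k)-A(k-1)|\le\tfrac18 .
\]
For $k_0\le k\le n^{2/3}$, this gives
\begin{align*}
\frac{A(k)}k-\frac{A(k+1)}{k+1}&=\frac{A(k)-k(A(k+1)-A(k))}{k(k+1)}\\
&\ge\frac3{8k(k+1)} .
\end{align*}
In this range the last term of \eqref{eq:g}, at $k$ and at $k+1$, has absolute value at most $1/(8kn)=o(k^{-2})$.

For $1\le k\le k_0$, we use that $\delta$ is nonincreasing. It gives $A(k)/k\ge A(k_0)/k_0\ge1/(2k_0)$ and
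\[
\frac{A(k)}k-\frac{A(k+1)}{k+1}\ge\frac{\delta(k)\Delta(k+1)}{P(k)P(k+1)}\ge\frac{\Delta(k_0+1)}{2k_0}.
\]
This is $\Omega(1/n)$ by Lemma~\ref{lem:acc}(ii), while the last term of \eqref{eq:g} is $O(n^{-3/2})$.

Together with (i), the two ranges give $g(k)=\Theta(1/(\sqrt n+k))$ for $1\le k\le n^{2/3}+1$. They also give $g(k)-g(k+1)=\Omega(1/(\sqrt n+k)^2)$ for $1\le k\le n^{2/3}$. The first estimate bounds $B_k$. Since the numerator of \eqref{eq:Bk} is nondecreasing,
\[
B_{k+1}-B_k\ge\frac c2\cdot\frac{g(k)-g(k+1)}{g(k)g(k+1)}=\Omega(1).
\]
Finally, $B_1-B_0\ge c/2$.

(iii) By \eqref{eq:H} and \eqref{eq:sv}, $A(k)\to(2\Phi(z)-1)/\Phi(z)$. By \eqref{eq:g}, $B_k\sim ck/A(k)$. Now use $n\Delta(k)\sim b\sqrt n\,\Phi'(z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
Since $w\le P(k)\sum_iV_i$, it suffices to prove the upper bounds for accuracy. Take any sequence of equilibria with $k\ge1$ workers, $m$ contributors, and pool $B=mD$. Each member can secure a nonnegative payoff, so Lemma~\ref{lem:thr}(i) gives
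\begin{equation}\label{eq:Dcrude}
D\le\Vhi+CB/\sqrt n .
\end{equation}

\textit{Step 1: $B<n^{3/5}$ for large $n$.} Otherwise \eqref{eq:Dcrude} gives $B-D\ge n^{3/5}/2$. By Lemmas~\ref{lem:stage2} and \ref{lem:thr}(ii), every Stage II equilibrium at the pools $B$ and $B-D$ has $\Omega(n^{3/5})$ workers. Its accuracy is $1-o(1/n)$, even if one worker stops. So each member can secure $V_i-o(1/n)$ by neither contributing nor working. Hence $t_i-d_i\ge-o(1/n)$ for all $i$. But $\sum_i(t_i-d_i)=-ck\le-c$, a contradiction.

\textit{Step 2: $D=O(n^{-1/2})$.} By Step 1 and \eqref{eq:Dcrude}, $D=O(n^{1/10})$. By Lemma~\ref{lem:thr}(i), only $O(n^{3/5})$ members work at the pools $B$ and $B-D$, so Lemma~\ref{lem:thr}(ii) applies. If $k'$ members work after a withdrawal, then $B_{k'}<B_{k+1}$ and $B_{k'+1}>B_k-D$. Therefore
\begin{equation}\label{eq:drop}
0\le k-k'<1+D/\kappa .
\end{equation}

Some contributor is a shirker. Indeed, otherwise $m\le k$, and each contributor is paid at most $B/k\le D$. Her payoff is then at most $V_iP(k)-c$. By \eqref{eq:drop}, withdrawing and shirking would give her at least $V_iP(k)-o(1)$.

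Let $i$ be any contributor who shirks. Let $j\in\{k'-1,k'\}$ be the number of other members who work after she withdraws. She can still shirk after withdrawing, so
\[
V_iP(k)+Bs(k)-D\ge V_iP(j)+(B-D)s(j).
\]
By Lemma~\ref{lem:thr}(i),
\begin{equation}\label{eq:key}
\Big(1-\frac1n\Big)D\le V_i\big(P(k)-P(j)\big)+\frac{(k-j)CB}{n^{3/2}} .
\end{equation}
By \eqref{eq:drop}, the right side is $O((1+D)/\sqrt n)$. So $D=O(n^{-1/2})$. It follows that $B=O(\sqrt n)$ and $k=O(\sqrt n)$, and that $k'\ge k-1$ after any withdrawal.

\textit{Step 3: the constant.} Pass to a subsequence with $bk/\sqrt n\to z<\infty$, so that $P(k)\to\Phi(z)$. If $z=0$, both bounds hold. If $z>0$, then $m\ge ck/(2D)=\Omega(n)$.

In an ordered equilibrium, take a contributor with index $i\ge m>k$. She shirks both before and after withdrawing, so $j=k'\ge k-1$. Then \eqref{eq:key} gives $D\le V_m\Delta(k)+O(1/n)$, and hence
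\[
B_k\le mD\le n\nu_n\Delta(k)+O(1).
\]
By Lemma~\ref{lem:thr}(iii), $F(z)\le b^2\nu/c$.

In a general equilibrium, at least $m-k$ contributors shirk, so one of them has index at least $m-k$. For her, $j\ge k-2$, and so $D\le2V_{m-k}\Delta(k-1)+O(1/n)$. Since $m-k\sim m$, we get $F(z)\le2b^2\nu/c$.

\textit{Step 4: attainment.} If $b^2\nu/c\le\pi/2$, use Theorem~\ref{thm:ea}. Otherwise fix $z>0$ with $F(z)<b^2\nu/c$, and put $k=\lfloor z\sqrt n/b\rfloor$. Let $m$ attain the maximum in $\nu_n$, so that $m=\Omega(n)$. Let members $k+1,\dots,m$ contribute $D=B_k/(m-k)$, and use the maximal continuation. By Lemma~\ref{lem:thr}(iii),
\[
\frac{D}{V_m\Delta(k)}\to\frac{cF(z)}{b^2\nu}<1 .
\]
In particular $D<\kappa$ for large $n$. By Lemma~\ref{lem:thr}(i) and (ii), the pools $B_k-D$, $B_k$, and $B_k+D$ then lead to $k-1$, $k$, and $k$ workers.

An extra contribution leaves effort unchanged, so it is unprofitable. A withdrawal changes the contributor's payoff by at most $D-V_m\Delta(k)+O(1/n)<0$. So this is an equilibrium. Its accuracy tends to $\Phi(z)$, and its welfare is $P(k)\sum_iV_i-O(\sqrt n)$. Finally, let $z$ increase to $F^{-1}(b^2\nu/c)$.
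\end{proof}

Under SV the contributors must pay for all the workers, yet a withdrawal reduces the number of workers by at most one. This keeps the accuracy away from one.

\subsection{Equilibrium under Panel Agreement}

\begin{thm}[Equilibrium under PA]\label{thm:pa}
Assume \eqref{eq:bounds}, and put $\epsilon=\exp(-\underline b^2|S|/8)$. Suppose that
\begin{equation}\label{eq:pa}
\begin{gathered}
\sqrt n\ge\Vhi/\underline c,\qquad |S|+q<n,\\
P(S)\ge3/4,\qquad 24\,\epsilon D\le\Vlo .
\end{gathered}
\end{equation}
Then PA has an equilibrium in which exactly the sponsors contribute and exactly the panel works. It remains an equilibrium if a deviating member may also misreport.
\end{thm}

\begin{proof}
\textit{Stage II.} The shares depend only on the panel's reports. So nobody outside $S$ works, by Lemma~\ref{lem:acc}. Panel member $i$ matches her successor with probability $(1+b_ib_{i^+}e_ie_{i^+})/2$. Her effort therefore raises her expected payment by
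\[
\frac{B}{(q-\frac12)D}\,(c_i-V_i\Delta_i)\,e_{i^+}.
\]
If $i^+$ shirks, then so does $i$. Going around the cycle, the worker set must be $\emptyset$ or $S$. The set $\emptyset$ is always an equilibrium, and $S$ is one exactly when $B\ge(q-\frac12)D$. We select $S$ whenever it is an equilibrium.

\textit{Stage I.} Let the sponsors contribute, so that $B=qD$. An extra contribution leaves effort unchanged and is unprofitable.

When $S$ works, $\sum_{i\in S}y_i$ has mean at least $\underline b|S|$. By Hoeffding's inequality, the sponsors are paid with probability at least $1-\epsilon$. So sponsor $i$ obtains at least
\[
V_iP(S)+(1-\epsilon)(1-\lambda)D-D\ge\tfrac34V_i-\lambda D-\epsilon D .
\]
If she withdraws, nobody works, and the sponsors are paid with probability at most $2\epsilon$. She then obtains at most $V_i/2+2\epsilon D$. By \eqref{eq:lambda} and \eqref{eq:pa}, $\lambda D+3\epsilon D<\Vlo/4$. So she strictly prefers to contribute.

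\textit{Reporting.} Suppose that $i$ reports an arbitrary randomized function of what she has observed. The other signs are independent of $x$ and of her signal, so they remain independent of $y_i$. The shares and the correctness of the vote depend on the reports only through the signs. Her payoff before the effort cost is therefore affine in $\E y_i$. The slope is nonnegative, by Lemma~\ref{lem:acc} and, for a panel member, because $\E y_{i^+}\ge0$. Under the uniform prior, $\E y_i\le b_ie_i$, with equality for the prescribed report.
\end{proof}

The cycle makes every sponsor pivotal for the effort of the whole panel. The second payment rule returns excess money to the sponsors only when the panel appears informed, which allows $D$ to be large.

\section{Mechanism Performance Comparison}\label{sec:comp}
Because shares sum to at most one, no outcome of any mechanism at any volume has welfare above the first best
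\[
w^{\rm FB}=\max_{S\subseteq\cM}\Big\{P(S)\sum_{i\in\cM}V_i-\sum_{i\in S}c_i\Big\}.
\]

\begin{thm}[First-Best Performance]\label{thm:fb}
Fix the bounds in \eqref{eq:bounds}. There is an $n_0$ such that, for every instance with $n\ge n_0$ and every volume $D\in[n^{-1/3},\exp(n^{1/3})]$, PA with a suitable panel has an equilibrium with
\[
w=w^{\rm FB},\qquad p=1-O\big(\sqrt{(\log n)/n}\big).
\]
\end{thm}

\begin{proof}
Let $S$ attain $w^{\rm FB}$. By Hoeffding's inequality, any $k_1=\lceil\sqrt{2n\log n}/\underline b\rceil$ workers give error probability at most $1/n$. Comparing $S$ with such a set yields
\[
n\Vlo\,(1-P(S))+\underline c\,|S|\le\Vhi+\overline c\,k_1 .
\]
So $|S|=O(\sqrt{n\log n})$ and $1-P(S)=O(\sqrt{(\log n)/n})$. For large $n$ we thus have $P(S)\ge3/4$, and Lemma~\ref{lem:acc} gives $|S|\ge\sqrt n/2\ge2$.

Use $S$ as the panel. Since $\beta_i\le2\overline c/\underline b^2$, we have $q=O(n^{1/3}|S|)=o(n)$. Also $\epsilon D\le\exp(n^{1/3}-\underline b^2\sqrt n/16)\to0$. So \eqref{eq:pa} holds for large $n$, and Theorem~\ref{thm:pa} applies. Budget balance gives $w=w^{\rm FB}$.
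\end{proof}

This answers Key Question 1, exactly for welfare and in the limit for accuracy. We next compare all four mechanisms.

\begin{thm}[Large-Crowd Comparison]\label{thm:limit}
Consider a large crowd with $\nu\ne2c/b$. For each mechanism, take the suprema of accuracy and of $w/\sum_iV_i$ over volumes and ordered equilibria (and over panels, for PA). The two suprema have the same limit $L$, where
\begin{gather*}
L^{\rm PA}=1,\qquad L^{\rm SV}=\Lambda(b^2\nu/c)<1,\qquad L^{\rm EA}=\tfrac12,\\
L^{\rm OA}=\begin{cases}1,&\nu>2c/b,\\ 1/2,&\nu<2c/b.\end{cases}
\end{gather*}
If $\nu>2c/b$, then OA strictly outperforms SV in both measures for large $n$, also when unordered equilibria are allowed. Moreover, $L^{\rm SV}>L^{\rm OA}$ if and only if
\[
\frac{\pi c}{2b^2}<\nu<\frac{2c}b ,
\]
which requires $a>1/2+\pi/8$.
\end{thm}

\begin{proof}
Combine Theorems~\ref{thm:ea}, \ref{thm:oa}, \ref{thm:sv}, and \ref{thm:fb}. With a common ability and cost, the optimal panel can be taken to be $\{1,\dots,k\}$, so the PA equilibrium is ordered. The last interval is nonempty exactly when $b>\pi/4$.
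\end{proof}

The reversal holds for any spread of valuations once $c<b\nu/2$. So no heterogeneity condition like \eqref{eq:old} extends \eqref{eq:chain} to large crowds.

For two members, in contrast, \eqref{eq:old} is stronger than necessary. Here we fix $(c,D)$ and allow randomized contributions, so that an equilibrium always exists. The symbols in \eqref{eq:chain} denote the best equilibrium values. Define
\[
\rho^*(b)=\begin{cases}
1,& 0<b\le1/\sqrt2,\\
4/(5-2b^2),& 1/\sqrt2<b\le\sqrt3-1,\\
1+2b^2/3,& \sqrt3-1<b\le1 .
\end{cases}
\]

\begin{thm}[Two-Member Comparison]\label{thm:two}
Let $n=2$. The ranking \eqref{eq:chain} holds for all $c,D>0$ if and only if $V_1/V_2\ge\rho^*(b)$.
\end{thm}

This condition is strictly weaker than \eqref{eq:old} for every $a$, because $\rho^*(b)<1+b<(2a+1)/(3-2a)$.

\begin{proof}
Put $h=bV_1/4$, $\ell=bV_2/4$, and
\[
\gamma=\frac{b^2}4,\qquad \sigma=\frac b{2+b}\ge\gamma,\qquad \tau=\frac34-2\gamma .
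\]
We measure each payoff relative to $V_i/2$, so each member can secure $0$. Every worker adds $h$ to the payoff of member 1 and $\ell$ to that of member 2. By Lemma~\ref{lem:shares} and its proof, the share of $i$ is $1/4+\gamma e_1e_2$ under OA and $1/2+\sigma(e_i-e_{3-i})$ under SV. All shares are below one, so a contribution that leaves effort unchanged is strictly unprofitable. In particular, nobody contributes under EA.

\textit{Case 1: $c\le\ell$.} Both members work at every pool under all three mechanisms. Nobody contributes, and \eqref{eq:chain} holds with equality.

\textit{Case 2: $\ell<c\le h$.} Member 1 always works, so member 2 can secure $\ell$. If a contribution by member 2 changes the efforts, she obtains at most $2\ell-c<\ell$. So she never contributes. Contributing is a best response for member 1 exactly when
\begin{align*}
\text{OA:}\quad&\gamma D\ge c-\ell\ \text{ and }\ (\tfrac34-\gamma)D\le h,\\
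\text{SV:}\quad&\sigma D\ge c-\ell\ \text{ and }\ D/2\le h .
\end{align*}
If she does not contribute, the outcome is that of EA. If she does, both members work and both obtain at least their EA payoffs. The OA condition implies the SV condition, and SV discards no money. So \eqref{eq:chain} holds.

\textit{Case 3: $c>h$.} Under EA nobody works. Every equilibrium of OA or SV is at least as good in both measures.

Under OA, no effort is always a Stage II equilibrium. The only other possibility is that both work, which is an equilibrium exactly when $\gamma B\ge c-\ell$. We claim that effort with positive probability requires one of the conditions
\begin{align}
\gamma D\ge c-\ell,&\qquad(\tfrac34-\gamma)D\le2h-c,\label{eq:o1}\\
2\gamma D\ge c-\ell,&\qquad\tau D\le2\ell-c.\label{eq:o2}
\end{align}
Indeed, if \eqref{eq:o1} fails, contributing alone is strictly unprofitable. So both members contribute with positive probability, and member 2 must weakly gain from contributing when member 1 does. Without contributing she then secures $D/4$. By contributing she obtains $-D/2$ if nobody works, and $2\ell-c-(\frac12-2\gamma)D$ if both work. This gives \eqref{eq:o2}. Conversely, under \eqref{eq:o2} there is an equilibrium in which both contribute and work, with no effort after any other contribution profile.

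Under SV, suppose that
\begin{equation}\label{eq:s1}
\sigma D\ge c-\ell,\qquad D/2\le2h-c .
\end{equation}
Then there is an equilibrium in which member 1 alone contributes and both work. Its accuracy is maximal. Its welfare $2(h+\ell-c)$ is nonnegative because it is an equilibrium, and so its welfare is maximal too.

\textit{Sufficiency.} If OA never induces effort, it performs as EA does. So it suffices to derive \eqref{eq:s1} from each of \eqref{eq:o1} and \eqref{eq:o2}. For \eqref{eq:o1} this is immediate. Eliminating $D$ from \eqref{eq:o2} gives $h<c\le(1+2b^2/3)\ell$. If $b>\sqrt3-1$, this contradicts $h/\ell\ge\rho^*(b)$.

If $b\le\sqrt3-1$, then $\sigma\ge2\gamma$, which gives the first part of \eqref{eq:s1}. If $b\le1/\sqrt2$, then $\tau\ge1/2$, which gives the second part. Otherwise $\tau<1/2$, and the hypothesis reads $2\ell\le(1+2\tau)h$. Hence
\[
\tau D\le(1+2\tau)h-c=2\tau(2h-c)-(1-2\tau)(c-h),
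\]
which again gives $D/2\le2h-c$.

\textit{Necessity.} Suppose that both members work with probability one in an SV equilibrium. Nobody works at an empty pool, so some member contributes surely. If $\sigma D\ge c-\ell$, the other never contributes, and \eqref{eq:s1} must hold. Otherwise both contribute surely, and member 2 obtains $2\ell-c$. Withdrawing would give her more than $\ell$ if member 1 still worked. So it must stop all effort and give her $D/2$. Therefore
\begin{equation}\label{eq:s2}
D/2\le2\ell-c .
\end{equation}
It remains to satisfy \eqref{eq:o2} with $c>h$ while violating both \eqref{eq:s1} and \eqref{eq:s2}. Then $p^{\rm OA}=a>p^{\rm SV}$. Rescale so that $\ell=1\le h<\rho^*(b)$. This forces $b>1/\sqrt2$.

If $b>\sqrt3-1$, take $c=1+2b^2/3$ and $D=4/3$. Both parts of \eqref{eq:o2} hold with equality. Since $\sigma<2\gamma$ and $\tau<1/2$, conditions \eqref{eq:s1} and \eqref{eq:s2} fail.

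If $b\le\sqrt3-1$, take $c$ slightly above $h$ and $D=(2-c)/\tau$. Since $h<4/3<1+2b^2/3$, condition \eqref{eq:o2} holds. Since $(1+2\tau)h<2$, we have $D/2>2h-c\ge2-c$. So \eqref{eq:s1} and \eqref{eq:s2} fail.
\end{proof}

\section{Numerical Results}\label{sec:num}
The example in \cite{source} has $a=0.8$, $V_1=2$, $V_2=1$, and $c=0.18$. By Case 2 above, both members can be induced to work for $0.13\le D\le0.6$ under SV, and for $1/3\le D\le5/11$ under OA. These intervals are consistent with the ranges reported there.

Now let half of a large crowd have each of these valuations, so that $\nu=1$. Table~\ref{tab:lim} evaluates the formulas of Theorem~\ref{thm:limit} to two decimals.

\begin{table}[h]
\centering
\caption{Limiting Best Accuracy for $\nu=1$ (Ordered Equilibria).}
\label{tab:lim}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$a$ & $c$ & \textbf{EA} & \textbf{SV} & \textbf{OA} & \textbf{PA}\\ \hline
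0.8 & 0.09 & 0.50 & 0.80 & 1 & 1\\ \hline
0.8 & 0.18 & 0.50 & 0.61 & 1 & 1\\ \hline
0.8 & 0.25 & 0.50 & 0.50 & 1 & 1\\ \hline
0.8 & 0.36 & 0.50 & 0.50 & 0.50 & 1\\ \hline
1.0 & 0.55 & 0.50 & 0.57 & 0.50 & 1\\ \hline
\end{tabular}
\end{table}

\begin{observation}[Impact of Effort Cost]
As $c$ grows, the limit under SV declines continuously to $1/2$, the limit under OA drops from $1$ to $1/2$ at a single point, and the limit under PA stays at $1$.
\end{observation}

In the second row, the parameters that favor SV for two members leave it only modestly better than a coin toss in a large crowd.

\section{Conclusion}\label{sec:concl}
A sufficiently large self-funded crowd with bounded parameters can attain first-best welfare in equilibrium without verifying answers or observing effort. With a common ability and cost, SV cannot approach this welfare in any pure equilibrium, although it observes effort. For two members, $\rho^*(b)$ is the exact valuation ratio needed for the ranking of \cite{source}.

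Several questions remain. We have not determined the limit of OA at $\nu=2c/b$, the exact limit of SV over unordered equilibria, or the effect of mixed strategies in large crowds. PA requires knowledge of the parameters. Like every mechanism in this model, it also admits the no-effort equilibrium of a large crowd. Removing that equilibrium would require a richer model, such as one in which shares depend on contributions.

\end{document}
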